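# A TIGHT ADDITIVE BOUND FOR TWO COMMODITY CAPACITATED NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two commodity network design on an undirected graph, with splittable flows, capacity bought in batches of $C$ units, and no flow costs. Sastry (1999) gave an $O(n^2)$ algorithm and a compact linear program for this problem and stated that both are exact. We show by an eight node example that they are not, and we determine their error. Let $L$ be the smaller of the two source to sink distances. The algorithm's solution costs at most $L/3$ more than the optimum and at most $11/10$ times the optimum, and both bounds are attained. We also identify the demands for which it is always exact.

Next, we show that the constant $1/3$ cannot be improved when demands may grow with the network. For every $\varepsilon>0$, no polynomial algorithm has additive error $(1/3-\varepsilon)L$ unless P = NP. Unconditionally, there are networks on which every linear program with this error, and with constraints independent of the costs, has $2^{n^{\Omega(1)}}$ inequalities.

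**Key words and phrases:** capacitated network design, two commodity, additive approximation, extended formulations

## 1 Introduction

This paper determines how closely the two commodity capacitated network design problem, or network loading problem, can be solved in polynomial time. With one commodity it is a shortest path problem (Magnanti and Mirchandani [6]). With two commodities and no capacities it can still be solved by shortest path computations (Sastry [8]).

Sastry [7] considers two commodities with capacities. His Theorem 2 states that some *independent*, *shared* or *star* solution is optimal. He finds the best such solution in $O(n^2)$ time, and gives a linear program with $O(m)$ variables and $O(n)$ constraints that does the same. We show that this theorem is false; we know of no published correction. Our main result is that his algorithm and formulation nevertheless have the smallest worst case additive error possible.

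Let $G=(N,A)$ be a connected undirected graph with $n$ nodes and $m$ arcs. Commodity $k=1,2$ has source $s_k$, sink $t_k$ and demand $d_k>0$. A batch of $C$ units of capacity on arc $(i,j)$ costs $w_{ij}\ge0$.

**Problem CTC**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\sum_j(x^k_{ji}-x^k_{ij})=\begin{cases}-d_k& i=s_k\\ d_k& i=t_k\\ 0&\text{otherwise}\end{cases}$$

$$Cy_{ij}\ge x^1_{ij}+x^1_{ji}+x^2_{ij}+x^2_{ji},\qquad x,y\ge0,\quad y\text{ integer.}$$

Write $d_k=\mu_kC+r_k$, where $\mu_k$ is an integer and $0<r_k\le C$. Let $a(i,j)$ be the shortest distance from $i$ to $j$, and put

$$L_k=a(s_k,t_k),\qquad L=\min\{L_1,L_2\},\qquad B=\mu_1L_1+\mu_2L_2.$$

We denote the optimal cost by $OPT$ and the cost of Sastry's solution by $ALG$.

In Section 2 we describe the structure of feasible solutions and give the counterexample. In Section 3 we prove that $ALG\le OPT+L/3$, and find the worst case ratio for every pair of demands. In Section 4 we prove the matching lower bounds for algorithms (unless P = NP) and for linear programs. Section 5 discusses related problems, and Section 6 concludes.

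## 2 Characterizing Feasible Solutions

We first recall the solutions of [7]. Let

$$\tau_k(j)=\min_i\{a(s_k,i)+a(t_k,i)+a(i,j)\}.$$

The best independent, shared, first star and second star solutions cost $B$ plus, respectively,

$$\Theta_0=L_1+L_2,$$

$$\Theta_s=\min_{i,j}\big\{a(s_1,i)+a(i,j)+a(j,t_1)+\min\{a(s_2,i)+a(j,t_2),\ a(s_2,j)+a(i,t_2)\}\big\},$$

$$\Theta_1=\tau_1(s_2)+\tau_1(t_2)-L_1,\qquad \Theta_2=\tau_2(s_1)+\tau_2(t_1)-L_2.$$

If $r_1+r_2>C$, only the independent solution is allowed. Otherwise the shared solution is also allowed, and so is the $k$th star solution if $\mu_k\ge1$. Let $\Theta$ be the least allowed value. Then $ALG=B+\Theta$.

We use two theorems on flows.

**Theorem 1** *(Hu [3]) Given capacities on an undirected graph support the demands of two commodities if and only if the capacity of every cut is at least the total demand it separates.*

**Theorem 2** *(Seymour [9], Lomonosov [5]) Let $\Gamma$ be a multigraph and $D$ a multiset of pairs chosen from four nodes. Suppose all degrees in $\Gamma+D$ are even, and every cut contains at least as many arcs of $\Gamma$ as pairs of $D$. Then the pairs of $D$ can be joined by arc disjoint paths in $\Gamma$.*

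Suppose $r_1+r_2\le C$. By Theorem 1, $y$ is feasible if and only if

$$y(S)\ \ge\ 1+\sum_{k\in I(S)}\mu_k\qquad\text{whenever } I(S)\neq\emptyset. \tag{1}$$

Here $y(S)$ is the number of batches on the cut $S$, and $I(S)$ is the set of commodities it separates. The allowed solutions satisfy (1).

We may assume that the four terminals are distinct. Moving a terminal to a new leaf, attached at zero cost, changes none of the quantities above. We name the terminals cyclically, with indices modulo 4:

$$T_1=s_1,\quad T_2=s_2,\quad T_3=t_1,\quad T_4=t_2.$$

Let $\Gamma(y)$ be the multigraph with two parallel arcs, called *twins*, for each batch of $y$. A *trail* is a walk that repeats no arc of $\Gamma(y)$. A *frame* is a collection of arc disjoint trails consisting of

- $2\mu_k$ trails from $s_k$ to $t_k$ for $k=1,2$, called *$k$-trails*, and
- four *sides* $R_1,\dots,R_4$, where $R_j$ joins $T_j$ to $T_{j+1}$.

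The *excess* of a $k$-trail is its cost minus $L_k$.

**Lemma 1** *Suppose $r_1+r_2\le C$. If $y$ has a frame, it is feasible. If $y$ is feasible, then either it has a frame or $wy\ge B+L_1+L_2$.*

**Proof**
The sides form a closed trail through all the terminals, so they cross any cut with $I(S)\ne\emptyset$ at least twice. Hence a frame gives (1).

Now let $y$ be feasible. Suppose some cut with $s_1,t_1$ on one side and $s_2,t_2$ on the other has $y(S)\le1$. No path from $s_k$ to $t_k$ can cross it. By (1) and Menger's theorem, $y$ contains $\mu_k+1$ arc disjoint paths for commodity $k$, and the paths of the two commodities lie on different sides. Thus $wy\ge B+L_1+L_2$.

Otherwise apply Theorem 2 to $\Gamma(y)$, with the pairs of a frame as $D$. All degrees are even. The cuts just considered contain four pairs and at least four arcs. Any other cut that separates terminals contains $2+2\sum_{k\in I(S)}\mu_k$ pairs, and (1) applies. □

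**Example 1**

Take the cycle $T_1p_1T_2p_2T_3p_3T_4p_4$ with the two chords $p_1p_3$ and $p_2p_4$, and give each of the ten arcs cost 1. Let $C=4$ and $d_1=d_2=6$. One batch on every arc supports the following flows.

| Commodity | 2 units on each of | 1 unit on each of |
|---|---|---|
| 1 | $s_1p_1p_3t_1$, $s_1p_4p_2t_1$ | $s_1p_1s_2p_2t_1$, $s_1p_4t_2p_3t_1$ |
| 2 | $s_2p_1p_3t_2$, $s_2p_2p_4t_2$ | $s_2p_1s_1p_4t_2$, $s_2p_2t_1p_3t_2$ |

Each arc carries exactly 4 units, so $OPT\le10$.

On the other hand, $L_1=L_2=3$. No two terminals are adjacent, and each $p_j$ is adjacent to only two of them. A connected subgraph therefore needs four arcs to contain three terminals, and five arcs to contain all four. This gives $\Theta_0=6$ and $\Theta_s=\Theta_1=\Theta_2=5$. Hence $ALG=11$, contrary to Theorem 2 of [7].

The same network works for all demands with $\mu_1,\mu_2\ge1$ and $r_1+r_2\le C$. Buy every arc once, and add $\mu_k-1$ shortest paths for commodity $k$. The four paths in the middle column, the sides $T_jp_jT_{j+1}$, and two copies of each added path form a frame. Thus

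$$OPT\le3(\mu_1+\mu_2)+4,\qquad ALG=3(\mu_1+\mu_2)+5.$$

## 3 The Error of the Algorithm

We show that Example 1 is the worst case. In the next two lemmas, $r_1+r_2\le C$.

**Lemma 2** *Consider trails from $s_1$ to $t_1$ with total excess $\Phi$, and let $z,z'$ be nodes on them. If $\mu_1\ge1$, or if there is only one trail, then*

$$\Theta\le L_1+\Phi+a(s_2,z)+a(t_2,z').$$

*The same holds with the commodities exchanged.*

**Proof**
If $z$ and $z'$ lie on the same trail, the right side is at least $\Theta_s$. Otherwise they lie on two trails of total cost at most $2L_1+\Phi$, and the right side is at least $\Theta_1$. □

Call $y$ *reducible* if $\Gamma(y)$ contains the following arc disjoint trails: $2\mu_k+1$ $k$-trails for each $k$, and, for some $j$, a trail $R$ from $T_j$ to $T_{j+1}$ and a trail $R'$ from $T_{j+2}$ to $T_{j+3}$. A node on one of the chosen $k$-trails is a *$k$-node*.

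**Lemma 3** *If $\mu_1,\mu_2\ge1$ and $y$ is reducible, then $wy\ge ALG$.*

**Proof**
We may take $R$ and $R'$ to be paths. If they have a common node, they can be recombined into one more trail for each commodity, and then $wy\ge B+\Theta_0$. So assume they are node disjoint.

Traverse $R$ from its commodity 1 terminal $T$ to its commodity 2 terminal $T'$. Let $z$ be its last 1-node and $z'$ its first 2-node. The *gap* of $R$ is the subpath $R[z,z']$ if $z$ precedes $z'$, and is empty otherwise. Then $a(T',z)+a(T,z')$ is at most the cost of $R$ plus the cost of its gap.

Each arc in the gap has an end that is not a 1-node and an end that is not a 2-node. Its twin therefore lies on no $k$-trail. Nor does the twin lie on $R$ or $R'$, so it is unused. The same statements hold for $R'$.

Let $g$ be the total cost of the two gaps and $\Phi$ the total excess of all the $k$-trails. Applying Lemma 2 to both commodities,

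$$2\Theta\le L_1+L_2+\Phi+w(R)+w(R')+g\le2wy-2B.\qquad\square$$

**Theorem 3** *(i) If $r_1+r_2>C$ or $\min\{d_1,d_2\}\le C$, then $ALG=OPT$.*

*(ii) For all other demands,*

$$ALG\le OPT+\frac L3\qquad\text{and}\qquad ALG\le\Big(1+\frac1{3(\mu_1+\mu_2)+4}\Big)OPT\le\frac{11}{10}\,OPT.$$

*For each such choice of $C,d_1,d_2$, the network of Example 1 attains the first two inequalities.*

**Proof**
Let $y$ be optimal.

(i) If $r_1+r_2>C$, every cut has $y(S)\ge\sum_{k\in I(S)}(\mu_k+1)$. By Theorem 1, $y$ supports the demands $(\mu_k+1)C$, so $wy\ge B+\Theta_0$.

Now suppose $r_1+r_2\le C$ and, say, $\mu_2=0$. Then $y$ contains $\mu_1+1$ arc disjoint paths from $s_1$ to $t_1$, with total excess $\Phi$. It also contains a path from $s_2$ to $t_2$. If this path meets none of the others, $wy\ge B+\Theta_0$. Otherwise let $z$ and $z'$ be the first and last nodes at which it meets them. By Lemma 2,

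$$wy\ge(\mu_1+1)L_1+\Phi+a(s_2,z)+a(z',t_2)\ge B+\Theta.$$

(ii) Put $X=wy-B$ and $e=\Theta-X=ALG-OPT$, and assume $e>0$. By Lemmas 1 and 3, $y$ has a frame and is not reducible. Choose a frame whose sides have the fewest arcs in total. The sides are then paths.

*Step 1. The sides form a cycle with tails.* We make three observations.

(a) Opposite sides are node disjoint. Otherwise they could be recombined into a 1-trail and a 2-trail, and the other two sides would make $y$ reducible.

(b) Going along $R_j$ from $T_j$, every node of $R_{j-1}$ comes strictly before every node of $R_{j+1}$. Suppose instead that $v\in R_{j+1}$ comes before $v'\in R_{j-1}$; they are distinct by (a). Consider the trails

$$R_j[T_j,v]\,R_{j+1}[v,T_{j+2}],\qquad R_{j-1}[T_{j-1},v']\,R_j[v',T_{j+1}],$$

$$R_{j-1}[T_j,v']\,R_j[v',v]\,R_{j+1}[v,T_{j+1}].$$

The first two give one more trail for each commodity, and the third joins $T_j$ to $T_{j+1}$. With $R_{j+2}$, they make $y$ reducible.

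(c) The common nodes of $R_{j-1}$ and $R_j$ occur in the same order on both paths, starting from $T_j$. Suppose instead that $v$ precedes $v'$ on $R_j$ and follows it on $R_{j-1}$. Then $R_{j-1}[T_j,v']\,R_j[v',T_{j+1}]$ and $R_j[T_j,v]\,R_{j-1}[v,T_{j-1}]$ are sides with fewer arcs in total.

Let $b_j$ be the last common node in (c), and let $Z_j=R_j[b_j,b_{j+1}]$. The paths $Z_1,\dots,Z_4$ form a cycle $Z$. The rest of the sides consists of two *tails* from each $T_j$ to $b_j$. By (a) and (b), $Z_j$ meets the other sides only at its ends, and no side contains the twin of an arc of $Z$.

*Step 2. We may assume that the twin of every arc of $Z$ lies on a $k$-trail.* The arcs outside the frame form a graph with even degrees. If a component of this graph meets a $k$-trail, insert an Euler tour of the component into that trail. Afterwards, no unused arc is incident to a $k$-node.

Suppose the twin of some arc of $Z$ is still unused. Its ends are not $k$-nodes, so the twins of the neighbouring arcs of $Z$ are unused as well. Continuing around $Z$, we obtain a second copy of the whole cycle. Attach tails to $Z_1Z_2$, $Z_2Z_3$, $Z_1$ and $Z_3$, using each tail once. The resulting four trails make $y$ reducible, a contradiction.

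*Step 3. Inequalities.* We use the following notation.

- $c_j=w(Z_j)$ and $c=c_1+c_2+c_3+c_4$.
- $\lambda_j$ is half the total cost of the two tails at $T_j$, so that $a(T_j,b_j)\le\lambda_j$.
- For even $j$, $\lambda_j+\delta_j$ is the distance from $T_j$ to the nearest 1-node. For odd $j$, it is the distance to the nearest 2-node.
- For $k=1,2$, $\Lambda_k=\lambda_k+\lambda_{k+2}$ and $\Delta_k=\delta_k+\delta_{k+2}$.
- $\Phi_k$ is the total excess of the $k$-trails.

The frame costs at most $2wy$, so

$$X\ge\Lambda_1+\Lambda_2+\frac c2+\frac{\Phi_1+\Phi_2}2. \tag{2}$$

Let $\{k,l\}=\{1,2\}$. Taking $b_l$ and $b_{l+2}$ as the junction nodes in $\Theta_k$ gives

$$\Theta\le2\Lambda_k+\Lambda_l+c-L_k. \tag{3}$$

Lemma 2 gives $\Theta\le L_k+\Phi_k+\Lambda_l+\Delta_l$. Subtracting (2),

$$e\le L_k-\Lambda_k-\frac c2+\Delta_l+\frac{\Phi_k-\Phi_l}2. \tag{4}$$

Subtracting (2) from (3) and adding (4),

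$$2e\le\Delta_l-\Phi_l\qquad(l=1,2). \tag{5}$$

We need one more inequality. Let $Z_j$ have ends $b_u$ and $b_v$, with $u$ odd and $v$ even. We claim that

$$\text{if } b_v \text{ is not a 1-node, then }\ \delta_u+\delta_v\le c_j+\lambda_u. \tag{6}$$

By Step 2, $b_v$ is a 2-node. Let $z$ be the first 2-node on $Z_j$, starting from $b_u$. If $z\ne b_u$, the twin of the arc before $z$ cannot lie on a 2-trail, so it lies on a 1-trail. Then $z$ is also a 1-node, and $\delta_u+\delta_v\le c_j$. If $z=b_u$, then $\delta_u\le0$. Since $T_u$ is a 1-node, we also have $\delta_v\le c_j+\lambda_u$. This proves (6).

*Step 4. We show that $3e\le L_1$.*

*Case 1.* Both $b_2$ and $b_4$ are 1-nodes. Then $\Delta_2\le0$, and (5) contradicts $e>0$.

*Case 2.* Neither is a 1-node. Summing (6) over the four paths $Z_j$ gives $\Delta_1+\Delta_2\le c/2+\Lambda_1$. Add (4) with $k=1$ to (5) with $l=1$:

$$3e\le L_1-\Lambda_1-\frac c2+\Delta_1+\Delta_2\le L_1.$$

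*Case 3.* Exactly one is a 1-node, say $b_2$. Then $\delta_2\le0$, and (6) for $Z_3$ and $Z_4$ gives $\Delta_1+2\Delta_2\le c_3+c_4+\Lambda_1$. Also $L_1\le\Lambda_1+c_1+c_2$. Hence

$$L_1+\Delta_1+2\Delta_2\le c+2\Lambda_1.$$

Now (4) with $k=1$ gives $2e\le L_1-\Delta_1+\Phi_1$. Adding (5) with $l=1$ gives $4e\le L_1$.

By symmetry $3e\le L_2$, and so $e\le L/3$.

For the ratio, (2) and (3) give $\Theta\le2X-L_1$, that is, $X\ge L_1+e$. Therefore

$$OPT=B+X\ge(\mu_1+\mu_2+1)L+e\ge\big(3(\mu_1+\mu_2)+4\big)e.$$

In Example 1, $L=3$ and $e\ge1$. So $e=1$, and both bounds hold with equality. □

## 4 A Matching Lower Bound

The saving in Example 1 comes from the two chords, each of which is shared equally by the two commodities. We replace each chord by a long chain that can be shared without loss only if a Boolean formula is satisfiable. The main task is to show that almost none of the saving can be obtained in any other way.

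### 4.1 The network

Fix $0<\varepsilon<1/3$ and an integer $C\ge2$. We are given a list of $q$ clauses on $\nu$ Boolean variables. We assume that each clause in the list occurs exactly eight times, that no clause contains a variable twice, and that the first and last variables occur in no clause. Put

$$H=2q\nu,\qquad J=H/2+q,\qquad M=\lceil H/\varepsilon\rceil,$$

$$K_0=160M^2,\qquad K=K_0(H+4),\qquad 2\mu=K(H+6)+2.$$

The demands are $d_1=d_2=\mu C+1$, so $\mu_1=\mu_2=\mu$ and $r_1+r_2\le C$.

Each node $i$ has a position $(\pi_1(i),\pi_2(i))$, and different nodes may have the same position. The *base cost* of an arc is

$$w^0_{ij}=\max_k|\pi_k(i)-\pi_k(j)|.$$

A *block* has a *spine* made of four parts.

1. There are nodes $v_0,\dots,v_\nu$, with $v_i$ at $(0,2qi)$. The node $v_0$ is the *entry*. For each of the two literals of variable $i$, there is a path of $2q$ arcs from $v_{i-1}$ to $v_i$. Along it, $\pi_2$ rises by 1 on each arc and $\pi_1$ alternates between 0 and 1. Its $q$ nodes with $\pi_1=1$ are its *peaks*, numbered $1,\dots,q$.
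2. One arc, the *ascent*, joins $v_\nu$ to a node at $(J,H-J)$.
3. A path of $2q$ *clause arcs* continues to $(J,J)$. Along it, $\pi_2$ rises by 1 on each arc and $\pi_1$ alternates between $J$ and $J-1$. Its $q$ nodes with $\pi_1=J-1$ are the *clause nodes*, numbered $1,\dots,q$.
4. One arc, the *descent*, leads to a new node at $(0,0)$, the *exit*.

The block also has *links*. Clause node $j$ is linked to peak $j$ of every literal in clause $j$. It is also joined by a *penalty link* to peak $j$ of the negation of the first literal of clause $j$.

A linked peak has $2q<\pi_2<H-2q$, and a clause node has $H-J<\pi_2<J$. So along a link, $\pi_1$ changes by $J-2$ and $\pi_2$ by strictly less. Along a spine arc, both coordinates change by the same absolute amount. All positions in a block lie in $[0,H]^2$.

*Chain 1* consists of $K$ blocks, with the exit of each identified with the entry of the next. *Chain 2* is a copy of chain 1 with the two coordinates exchanged. The remaining nodes are

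$$s_1=(-3M,0),\quad s_2=(0,-3M),\quad t_1=(3M,0),\quad t_2=(0,3M),$$

$$p_1=(-M,-M),\quad p_2=(M,-M),\quad p_3=(M,M),\quad p_4=(-M,M).$$

The remaining arcs are as follows.

- Each $p_j$ is joined to $T_j$ and $T_{j+1}$, at base cost $2M$.
- For $j=1,2$, the first entry of chain $j$ is joined to $p_j$ and the last exit to $p_{j+2}$, at base cost $M$.
- Every chain node is joined to all four terminals, at base cost at least $3M-H\ge2M$.

For weights $\omega_1,\dots,\omega_q\ge0$, let $w^\omega$ be obtained from $w^0$ by adding $\omega_j$ to each of the $2K$ penalty links of clause $j$. For every $\omega$ we have $L_1=L_2=6M$ and $B=12\mu M$.

A trail from $s_k$ to $t_k$ is *straight* if its base cost is $6M$. Equivalently, $\pi_k$ rises by the full base cost on each of its arcs.

For a truth assignment $\sigma$, let $U(\omega,\sigma)$ be the total weight of the false clauses, and let $U(\omega)=\min_\sigma U(\omega,\sigma)$.

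### 4.2 The cost of solutions

**Lemma 4** *For every assignment $\sigma$ there is a feasible solution $y^\sigma$ such that, for all $\omega\ge0$,*

$$w^\omega y^\sigma=B+8M+2K\,U(\omega,\sigma).$$

**Proof**
For $j=1,2$, let $W_j$ be the path from $p_j$ to $p_{j+2}$ that follows the spines of chain $j$ and uses the true literal of each variable. Buy one batch on each arc of $W_1$ and $W_2$, and on the eight arcs joining the nodes $p_j$ to the terminals. One copy of each of these eight arcs is used for the sides $T_jp_jT_{j+1}$.

For each commodity $k$, extend $W_1$ and $W_2$ to paths from $s_k$ to $t_k$, using the other copies. Cut these paths into *runs* at the local extrema of $\pi_k$. Buy the arc from $s_k$ to each interior local minimum, and the arc from each interior local maximum to $t_k$. Every run now extends to a straight $k$-trail, and each newly bought arc is used exactly twice.

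Commodity $k$ has $K(H+2q+2)+1$ runs on $W_k$, and $4K+1$ runs on the other path.

In each block of chain $k$, and for each clause $j$, choose a link into clause node $j$ from the peak of a true literal. The penalty link is needed only if the clause is false. Two $k$-trails go from that peak to $t_k$, and two go from $s_k$ to the clause node. Replace these two terminal arcs by the link. This joins the four trails into two straight ones.

The number of $k$-trails is now $K(H+2)+1+4K+1=2\mu$. Thus $\Gamma(y^\sigma)$ is exactly a frame, with straight $k$-trails and sides of cost $4M$. By Lemma 1, $y^\sigma$ is feasible. Its base cost is $B+8M$, and the penalties add $2K\,U(\omega,\sigma)$. □

**Lemma 5** *If the eight copies of each clause have equal weights, then every feasible $y$ satisfies*

$$w^\omega y\ \ge\ B+8M+\min\{2M-2H,\ K\,U(\omega)/8\}.$$

**Proof**
We may assume that $w^0y<B+10M-2H$. By Lemma 1, $y$ has a frame. Decompose the unused arcs of $\Gamma(y)$ into cycles. Until Step 4, all costs are base costs.

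Define the excess of a side as its cost minus $4M$, and the excess of an unused cycle as its cost. Every arc at a terminal costs at least $2M$, and no arc joins two terminals. So all excesses are nonnegative integers. Their sum is

$$\Xi=2w^0y-2B-16M<4M-4H. \tag{7}$$

In particular, $w^0y\ge B+8M$.

*Step 1. Segments.* Cut the trails at the terminals into *segments*. Each segment costs at least $4M$. By (7), no unused cycle meets a terminal, and no side has a terminal in its interior.

A *side segment* is one that joins $T_j$ to $T_{j+1}$ for some $j$. Call a $k$-trail *broken* if it has a terminal in its interior. By (7), every $k$-trail costs less than $10M$. A broken trail therefore consists of exactly two side segments, which meet at a terminal of the other commodity.

A side segment from $T_j$ to $T_{j+1}$ is *direct* if both its end arcs meet $p_j$. Any other side segment costs at least $6M-2H$. Indeed, each of its end arcs either meets a chain and costs at least $3M-H$, or meets some $p_i$ and is followed by a further arc of cost $M$.

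Thus each broken trail contributes $2M$ to $\Xi$, and each indirect side segment contributes a further $2M-2H$. By (7), there are only two possibilities:

(a) there are four side segments, one for each $j$, and at least three are direct; or

(b) there are six side segments, all direct, with two for each of two values of $j$ and one for each of the other two.

*Step 2. Clean blocks.* Call the sides, the unused cycles and the $k$-trails that are not straight *dirty*. There are at most $4M+4$ of them, and each visits at most $10M$ nodes. Each node lies in at most two blocks. So at most $K_0$ blocks contain a node of a dirty trail or cycle. The other blocks are *clean*.

Let $F$ be the set of arcs of $G$ that have an odd number of copies on 1-trails. Every node other than a terminal has even degree in $F$.

Consider an arc with an end in a clean block. It has an even number of copies, all on straight trails. It therefore belongs to $F$ exactly when it has an odd number of copies on 2-trails. In that case straight trails of both commodities use it, so it is neither a link nor an arc at a terminal.

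It follows that a clean block is of one of two kinds.

- In an *odd* block, $F$ contains the ascent, the descent, all the clause arcs, and exactly one literal path for each variable.
- In an *even* block, $F$ contains both or neither of the two literal paths for each variable.

*Step 3. In one of the chains, all clean blocks are odd.* Suppose each chain has an even clean block. In each of these two blocks, delete the two spine arcs from the entry into the block. Delete the terminals as well. The remaining nodes fall into four sets $N_1,\dots,N_4$, with $p_j\in N_j$ and no arcs between different sets.

The number of arcs of $\Gamma(y)$ between $N_j$ and $\{s_1,t_1\}$ is even. We count these arcs by segments.

- A segment with no end in $\{s_1,t_1\}$ contributes nothing.
- A segment with both ends in $\{s_1,t_1\}$ contributes an odd number exactly when it uses the deleted spine arcs at $N_j$ an odd number of times. Such a segment is a straight 1-trail, because the block is clean. The number of such segments is even, because the block is even.
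- A side segment is part of a dirty trail, so it uses no deleted spine arc. It contributes one if its interior lies in $N_j$, and nothing otherwise.

Hence each $N_j$ contains an even number of side segments. But in both (a) and (b), some $N_j$ contains exactly one. This is a contradiction.

*Step 4. Counting trails.* By symmetry, assume that all clean blocks of chain 1 are odd. In such a block, $F$ selects an assignment $\sigma$. Call the arcs of the selected literal paths, together with the ascent and the descent, the *low arcs* of the block. There are $H+2$ of them, and each lies on a straight 1-trail.

Every low arc rises from $\pi_1=0$, and every clause arc rises from $\pi_1=J-1$. So a straight 1-trail uses at most one low arc and at most one clause arc of the chain. If it uses both, they lie in the same block and are joined by a link.

Call a clause node *served* if some 1-trail enters it from a low arc through a link. If it is not served, its two clause arcs lie on two 1-trails that use no low arc. A clean block with $u$ unserved clause nodes therefore accounts for at least $H+2+2u$ trails, and different blocks account for different trails.

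Let $K'$ be the number of clean blocks of chain 1 with $u\ge5$. Then

$$(K-K_0)(H+2)+10K'\le2\mu=K(H+6)+2.$$

Since $K_0(H+2)+2\le K$, this gives $K'\le K/2$. Since $K_0\le K/4$, at least $K/4$ clean blocks have $u\le4$.

In each of these blocks, at least four of the eight copies of every clause are served. A clause that is false under $\sigma$ can be served only through its penalty link. So each of these blocks pays penalties of at least $U(\omega)/2$. Hence

$$w^\omega y\ge w^0y+K\,U(\omega)/8\ge B+8M+K\,U(\omega)/8.\qquad\square$$

### 4.3 Algorithms and formulations

**Theorem 4** *Fix $\varepsilon>0$ and an integer $C\ge2$, and let the demands be part of the input. Unless P = NP, no polynomial algorithm always finds a solution to* **CTC** *of cost at most $OPT+(1/3-\varepsilon)L$. This holds even if $d_1=d_2$ and all arcs have cost 1.*

**Proof**
We may assume $\varepsilon<1/3$. Given an instance of 3SAT, add two unused variables, repeat each clause eight times, and set every $\omega_j=1$. The network has polynomial size, and its costs and demands are polynomially bounded positive integers.

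If the formula is satisfiable, Lemma 4 gives $OPT\le B+8M$. The algorithm then returns a solution of cost at most

$$B+10M-6\varepsilon M<B+10M-2H.$$

If it is not satisfiable, then $K\,U(\omega)/8\ge K\ge2M$, and Lemma 5 gives $OPT\ge B+10M-2H$. So the algorithm decides 3SAT.

Finally, replacing an arc of cost $w$ by a path of $w$ arcs of cost 1 changes neither $OPT$ nor $L$. □

We now turn to linear programs. For a given graph, terminals and demands, a *formulation* is a polyhedron $Q$ together with a linear map $g$ into $\mathbb R^A$. Neither may depend on the costs. Its value is

$$z(w)=\min\{w\,g(u):u\in Q\},$$

and its *size* is the number of inequalities describing $Q$. It has *error* $\rho$ if there are $\rho_1,\rho_2\ge0$ with $\rho_1+\rho_2=\rho$ such that

$$OPT-\rho_1L\le z(w)\le OPT+\rho_2L\qquad\text{for all }w\ge0.$$

This definition covers relaxations as well as restrictions, and exact formulations have error 0. When $\mu_1,\mu_2\ge1$, the program **CTC(R)** of [7] has value $ALG$, as shown in Theorem 3 of that paper. By our Theorem 3, it has error $1/3$, and it has only $O(m)$ variables.

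We use a result of Kothari, Meka and Raghavendra [4, Corollary 1.3]. A *linear relaxation* of Max Cut on $h$ nodes is a polytope containing one point for each cut. Each graph supplies a linear objective that gives the correct value at each of these points. Their result is that, for every $\eta>0$, there is $\kappa>0$ such that no family of linear relaxations with fewer than $2^{h^\kappa}$ inequalities has integrality gap less than $2-\eta$.

**Theorem 5** *Fix $0<\varepsilon<1/3$ and an integer $C\ge2$. There is $\gamma>0$ such that, for infinitely many $n$, some network on $n$ nodes with suitable demands has no formulation of error $1/3-\varepsilon$ and size less than $2^{n^\gamma}$.*

**Proof**
Take $h$ variables, and two more that are unused. For every pair $i<l$, list the clauses $\sigma_i\vee\sigma_l$ and $\bar\sigma_i\vee\bar\sigma_l$ eight times each. The resulting network has $n=h^{O(1)}$ nodes. Let $(Q,g)$ be a formulation for it, of size $r$ and error $\rho_1+\rho_2=1/3-\varepsilon$.

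Let $g_j(u)$ be the sum of the coordinates of $g(u)$ on the penalty links of clause $j$. Define

$$Q'=\{(\xi,u):\ u\in Q,\ \ 0\le\xi\le1,\ \ w^0g(u)\le B+8M+6\rho_2M,\ \ g_j(u)\le2K\xi_j\text{ for all }j\}.$$

Let $\xi^\sigma$ be the incidence vector of the clauses that are false under $\sigma$. We claim that $(\xi^\sigma,u)\in Q'$ for some $u$. If not, Farkas' lemma gives $\theta\ge0$ and $\omega\ge0$ with

$$\min_{u\in Q}\Big\{\theta\,w^0g(u)+\sum_j\omega_jg_j(u)\Big\}>\theta(B+8M+6\rho_2M)+2K\,U(\omega,\sigma).$$

Since $w^0g(u)$ is bounded below on $Q$, we may increase $\theta$ slightly and then rescale so that $\theta=1$. By Lemma 4, the inequality now says that $z(w^\omega)>w^\omega y^\sigma+\rho_2L$. This contradicts the error bound and proves the claim.

Given a graph on $h$ nodes, let $\phi_j$ be one eighth of the fraction of its edges that join the two variables of clause $j$. Then $1-\phi\,\xi^\sigma$ is the fraction of edges cut by $\sigma$. So maximizing $1-\phi\,\xi$ over $Q'$ is a linear relaxation of Max Cut, of size $r+O(q)$. To make $Q'$ a polytope, factor out any lines in $Q$, along which $g$ is constant, and bound the sum of the slacks by a large constant.

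Suppose that no cut contains more than $3/4$ of the edges, and put $\omega=(64M/K)\phi$. Then $K\,U(\omega)/8\ge2M$. By Lemma 5, every $(\xi,u)\in Q'$ satisfies

$$B+8M+6\rho_2M+128M\,\phi\,\xi\ \ge\ z(w^\omega)\ \ge\ B+10M-2H-6\rho_1M.$$

Since $H\le\varepsilon M$, this gives $\phi\,\xi\ge\varepsilon/32$.

Thus the relaxation has value at most $1-\varepsilon/32$ on these graphs, and at most 1 on all graphs. Every graph has a cut containing half of its edges. The integrality gap is therefore at most $\max\{4/3,\ 2-\varepsilon/16\}$. The theorem follows from [4] and $n=h^{O(1)}$. □

## 5 Related Problems

The closest earlier hardness results are those of Chopra, Gilboa and Sastry [2]. They show that the single commodity problem is NP-hard if there are flow costs or two batch sizes. Our blocks, in which a limited number of full batches must cover pieces of a winding, partly loaded path, are in the spirit of their work. Here there is one batch size and no flow cost, and the second commodity fills the spare capacity along the path. Transferring lower bounds for linear programs through a reduction, as in Theorem 5, follows Braun, Pokutta and Zink [1].

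The table summarizes the position for undirected graphs.

| Commodities | Costs and demands | Result | Source |
|---|---|---|---|
| One | One batch size, no flow costs | Shortest path | [6] |
| One | Flow costs, or two batch sizes | NP-hard | [2] |
| Two | Uncapacitated, no flow costs | Exact in $O(n^2)$ time | [8] |
| Two | **CTC**, $r_1+r_2>C$ or $\min_kd_k\le C$ | Exact in $O(n^2)$ time | [7], Theorem 3(i) |
| Two | **CTC**, all demands | Error $L/3$ in $O(n^2)$ time | Theorem 3(ii) |
| Two | **CTC**, demands in the input | Error $(1/3-\varepsilon)L$ is NP-hard | Theorem 4 |
| Two | **CTC**, demands growing with $n$ | Error $(1/3-\varepsilon)L$ needs formulations of size $2^{n^{\Omega(1)}}$ | Theorem 5 |

Theorems 4 and 5 concern additive error, and both use demands that grow with the network. They do not rule out a ratio better than $11/10$, or an exact method for fixed demands.

## 6 Conclusions

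The independent, shared and star solutions always include an optimum precisely when the two remainders do not fit in one batch, or one demand is at most one batch. For all other demands, their worst case additive error is exactly one third of the shorter source to sink distance. Their worst case ratio is exactly $1+1/(3(\mu_1+\mu_2)+4)$.

When demands may grow, the constant one third is a property of the problem itself. No polynomial algorithm improves it unless P = NP, and no linear programming formulation of polynomial size improves it.
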